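\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\nuc}[1]{\|#1\|_{\mathrm{nuc}}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hT}{\widehat{\Theta}}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\hg}{\widehat{\gamma}}
\newcommand{\LN}{\mathcal{L}_N}
\newcommand{\K}{\mathcal{K}}

\title{A Short Proof of the Recovery and Error Bounds\\
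for Low-Rank Dynamic Systems Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of J.~Li's guarantees for identifying a
linear system with $n$ states and $m$ inputs by nuclear norm methods, from $N$
independent sub-Gaussian experiments. \emph{(i)} Without noise, the weak
restricted isometry property holds for all orders at once when $N=\Omega(n+m)$,
and it leaves only one feasible matrix. \emph{(ii)} With noise, the operator norm
error bound $\mathcal{O}(\sqrt{(n+m)/N})$ follows from a rank-one perturbation of
the minimizer and a single covariance estimate, applied to the regressor and the
noise together. The bound holds with Li's stated constant and without any rank
assumption. The covariance estimate is proved in full. No cone constraints,
subspace decompositions or covering numbers are needed.
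\end{abstract}

\section{Introduction}\label{sec:intro}

A basic question in system identification is how the number of experiments must
grow with the dimension of the system. For a linear system that can be restarted
independently, it becomes a question about the multivariate regression
\begin{equation}\label{model}
  X=Z\Theta^\ast+W ,
\end{equation}
in which the $N$ rows of $Z$ are independent, $W$ is noise, and
$\Theta^\ast\in\R^{(n+m)\times n}$ is unknown. When $\Theta^\ast$ is expected to
have low rank, one usually minimizes or penalizes the nuclear norm.

Recht, Fazel and Parrilo \cite{RFP} and Cand\`es and Plan \cite{CP} analyzed such
programs under the restricted isometry property (RIP). Negahban and Wainwright
\cite{NW} used restricted strong convexity, and Wainwright
\cite[Chapters 9 and 10]{Wai} derives operator norm bounds from a curvature
condition. Li \cite{Li} applied these methods to systems with sub-Gaussian inputs
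and noise. The main conclusions there are exact recovery from noiseless data
\cite[Theorems 1 and 2, Corollary 1]{Li} and an operator norm error of order
$\sqrt{(n+m)/N}$ from noisy data \cite[Theorems 3 and 4, Corollaries 2 and 3]{Li}.
The first proof cuts the error into blocks of singular values and covers the set of
low-rank matrices by a net. The second combines a cone constraint, the
subdifferential of the nuclear norm, the curvature condition, and a further net
argument for $Z^TW$. Both rest on a quoted covariance inequality.

This note proves all of these results by a shorter route. The error bound
(Theorem~\ref{thm:main}) takes two steps. First, perturbing the minimizer by a
rank-one matrix bounds the error in terms of $Z^TZ$ and $Z^TW$. Second, these two
matrices are blocks of one sample covariance matrix, so one event controls both.
Rank-one matrices also show that the weak RIP and the curvature condition are
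merely eigenvalue bounds on $Z^TZ$, and this gives the remaining results.

Several ingredients come from earlier work. Dean et al.\ \cite[Section 2.2]{Dean}
use the same sampling scheme and prove a rank-free operator norm bound for
unpenalized least squares with Gaussian data, estimating $Z^TZ$ and $Z^TW$
separately. Giraud \cite[Section 2]{Gir} noted that in multivariate regression a
rank-restricted lower isometry bound is equivalent to an unrestricted one.
Bounding the gradient at the minimizer in the dual norm is standard \cite{Wai},
and viewing a cross-covariance as a block of a joint covariance is a familiar
device. The covariance estimate is classical and is usually proved with a net and
Bernstein's inequality \cite[Theorem 4.6.1]{Ver}. Our proof takes the idea of two
nested balls from Zhivotovskiy \cite[Proposition 2]{Zhi}. It replaces the
entropy duality used there by the inclusion of one domain of integration in
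another.

Section~\ref{sec:problem} describes the model. Section~\ref{sec:results} contains
the results and their proofs, and Section~\ref{sec:disc} discusses their scope. The
Appendix, on which nothing else depends, treats other choices of one constant.

\medskip\noindent\textbf{Notations.}
We put $p:=n+m$. The operator, nuclear and Frobenius norms are $\op{\cdot}$,
$\nuc{\cdot}$ and $\fro{\cdot}$, and $\sigma_j(\cdot)$ denotes the $j$th singular
value. For unit vectors $a,b$, all three norms of $ab^T$ equal $1$. The extreme
eigenvalues of a symmetric matrix $S$ are $\gamma_{\min}(S)$ and
$\gamma_{\max}(S)$. The volume of a set $D$ is $|D|$.

\section{Problem formulation}\label{sec:problem}

Consider the system
\begin{equation}\label{system}
  x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(0)=0,
\end{equation}
where $x(t),w(t)\in\R^n$ and $u(t)\in\R^m$. Run it $N$ times independently up to
time $T^0$ and keep the last transition of each run. Each run gives one copy of
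\[
  z:=\begin{bmatrix}x(T^0-1)\\u(T^0-1)\end{bmatrix}\in\R^p,\qquad
  w:=w(T^0-1),\qquad x(T^0)=[A,B]z+w .
\]
Taking these copies as the rows of $Z$, $W$ and $X$ gives \eqref{model} with
$\Theta^\ast=[A,B]^T$. Write
\[
  \Sigma:=\E zz^T,\qquad \hS:=Z^TZ/N,\qquad
  \gamma:=\gamma_{\min}(\Sigma),\qquad \hg:=\gamma_{\min}(\hS).
\]
For noiseless data the estimator solves
\begin{equation}\label{exact}
  \min_\Theta\ \nuc{\Theta}\quad\text{subject to}\quad Z\Theta=X .
\end{equation}
For noisy data it is any
\begin{equation}\label{penalized}
  \hT\in\arg\min_\Theta\big\{\LN(\Theta)+\lambda_N\nuc{\Theta}\big\},
  \qquad \LN(\Theta):=\frac1{2N}\fro{X-Z\Theta}^2 ,
\end{equation}
and we denote its error by $\hD:=\hT-\Theta^\ast$.

\section{Theoretical results}\label{sec:results}

\begin{definition}
A centered random vector $y\in\R^d$ is \emph{sub-Gaussian with parameter}
$\sigma>0$ if $\E e^{\langle a,y\rangle}\le e^{\sigma^2\|a\|_2^2/2}$ for every
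$a\in\R^d$.
\end{definition}

All probabilistic statements below are made under the following assumption on
\eqref{model}.
\begin{itemize}
\item[(H)] The rows of $[Z,W]$ are independent copies of $(z^T,w^T)$. The vectors
$z$ and $w$ are independent and sub-Gaussian with parameters $\beta$ and
$\sigma_w$, and $\gamma>0$.
\end{itemize}
Comparing second-order terms at $a=0$ in the definition shows that
$\gamma\le\beta^2$.

The setting of \cite{Li} is a special case. There $\Sigma$ is assumed invertible,
and the $u(t)$ and $w(t)$ are mutually independent and sub-Gaussian with parameters
$\sigma_u$ and $\sigma_w$. Since
\[
  x(T^0-1)=\sum_{k=0}^{T^0-2}A^k\big(Bu(T^0-2-k)+w(T^0-2-k)\big),
\]
$z$ is independent of $w$. Multiplying moment generating functions gives (H) with
\[
  \beta^2=\sigma_u^2+\sum_{k=0}^{T^0-2}
  \big(\sigma_u^2\op{A^kB}^2+\sigma_w^2\op{A^k}^2\big).
\]

The next two lemmas establish the covariance estimate.

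\begin{lemma}\label{lem:balls}
Let $Q$ be a random $d_1\times d_2$ matrix with $\E e^{a^TQb}\le L$ for all fixed
vectors $a,b$ of length at most $2$. Then $\E e^{\op{Q}}\le2^{d_1+d_2}L$.
\end{lemma}

\begin{proof}
Let $D:=\{(a,b):\|a\|_2\le2,\ \|b\|_2\le2\}$. Given $Q$, choose unit vectors with
$a_0^TQb_0=\op{Q}$, and let $D_0\subseteq D$ be the product of the unit balls
centered at $a_0$ and $b_0$. The average of $a^TQb$ over $D_0$ is $\op{Q}$, so
Jensen's inequality gives
\[
  e^{\op{Q}}\le\frac1{|D_0|}\int_{D_0}e^{a^TQb}\,da\,db
  \le\frac{2^{d_1+d_2}}{|D|}\int_De^{a^TQb}\,da\,db .
\]
The set $D$ does not depend on $Q$. Take expectations of the two outer terms.
\end{proof}

\begin{lemma}\label{lem:cov}
Let $y_1,\dots,y_N$ be independent copies of a sub-Gaussian vector $y\in\R^d$ with
parameter $1$, and let $M:=\frac1N\sum_iy_iy_i^T-\E yy^T$. If $0<\epsilon\le1$ and
$N\epsilon^2\ge1024\,d$, then
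\[
  \PP\big[\op{M}\ge\epsilon\big]\le e^{-N\epsilon^2/2048}.
\]
\end{lemma}

\begin{proof}
Fix $a,b$ of length at most $2$, and put
$\xi:=\langle a,y\rangle\langle b,y\rangle/16$. The usual linearization with an
independent standard normal variable $g$ gives
\[
  \E e^{\langle a,y\rangle^2/16}=\E e^{g\langle a,y\rangle/\sqrt8}
  \le\E e^{g^2/4}=\sqrt2 ,
\]
and likewise for $b$. As
$|\xi|\le(\langle a,y\rangle^2+\langle b,y\rangle^2)/32$, the Cauchy--Schwarz
inequality yields $\E e^{|\xi|}\le\sqrt2<3/2$. Let $s:=\epsilon/16\le1$. By the
exponential series,
\[
  \E e^{s\xi}\le1+s\,\E\xi+s^2\,\E\big(e^{|\xi|}-1\big)\le e^{s\E\xi+s^2/2}.
\]
For $Q:=sNM/16$, the variable $a^TQb$ is a sum of $N$ independent copies of
$s(\xi-\E\xi)$. Hence $\E e^{a^TQb}\le e^{Ns^2/2}$. By Lemma~\ref{lem:balls} and
Markov's inequality,
\[
  \PP\big[\op{M}\ge\epsilon\big]=\PP\big[\op{Q}\ge Ns^2\big]
  \le4^de^{-Ns^2/2}=4^de^{-N\epsilon^2/512}.
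\]
Finally, $4^d\le e^{3d/2}\le e^{3N\epsilon^2/2048}$.
\end{proof}

\subsection{Weak Restricted Isometry and Exact Recovery}

\begin{definition}[\cite{Li}]
Let $k\ge1$, $\delta\in(0,1)$ and $K_2\ge K_1>0$. The matrix $Z$ has the
\emph{weak RIP} of order $k$ with constants $(\delta,K_1,K_2)$ if every
$\Delta\in\R^{p\times n}$ of rank at most $k$ satisfies
\begin{equation}\label{rip}
  K_1(1-\delta)\fro{\Delta}\le\fro{Z\Delta}/\sqrt N\le K_2(1+\delta)\fro{\Delta}.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:rip}
\emph{(i)} If $W=0$ and $Z$ has the weak RIP of some order, then $\Theta^\ast$ is
the only feasible point of \eqref{exact}.

\emph{(ii)} Let $\delta\in(0,1)$, $\epsilon:=\delta\gamma/\beta^2$ and
$N\ge1024\,p/\epsilon^2$. With probability at least $1-e^{-N\epsilon^2/2048}$, the
matrix $Z$ has the weak RIP of every order with constants
$\big(\delta,\sqrt{\gamma_{\min}(\Sigma)},\sqrt{\gamma_{\max}(\Sigma)}\big)$.
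\end{theorem}

\begin{proof}
Whatever the order, the weak RIP is equivalent to
\begin{equation}\label{eigs}
  K_1^2(1-\delta)^2\le\gamma_{\min}(\hS)\le\gamma_{\max}(\hS)\le K_2^2(1+\delta)^2 .
\end{equation}
Indeed, \eqref{rip} for $\Delta=ab^T$ gives \eqref{eigs}, and \eqref{eigs} applied
to each column of $\Delta$ gives \eqref{rip}. In particular the weak RIP makes $Z$
injective, which proves (i). For (ii), Lemma~\ref{lem:cov} with $y=z/\beta$ gives
$\op{\hS-\Sigma}\le\delta\gamma$ with the stated probability. The eigenvalues of
$\hS$ then lie between $(1-\delta)\gamma_{\min}(\Sigma)$ and
$(1+\delta)\gamma_{\max}(\Sigma)$, which implies \eqref{eigs}.
\end{proof}

Taking $\delta=1/2$ gives exact recovery.

\begin{corollary}\label{cor:exact}
If $W=0$ and $N\ge4096\,\beta^4(n+m)/\gamma^2$, then $\Theta^\ast$ is the unique
solution of \eqref{exact} with probability at least
$1-e^{-N\gamma^2/(8192\beta^4)}$.
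\end{corollary}

These statements contain \cite[Proposition 1, Theorems 1 and 2, Corollary 1]{Li}.
The threshold $5-2\sqrt6$ for $\delta$ becomes $1$, and the sample size loses its
factor $\operatorname{rank}\Theta^\ast$.

\begin{remark}
The wording of \cite[Theorem 2]{Li} also admits $\delta=0$. This value must be
excluded, since for standard Gaussian rows it would force $\hS=I$. Note also that
without noise the states of \eqref{system} stay in the range of $[A,B]$, so
$\Sigma$ is singular when $\operatorname{rank}\Theta^\ast<n$. We have therefore
stated the noiseless results for the regression \eqref{model} under (H), where they
have content for every rank.
\end{remark}

\subsection{Operator-norm Error Bounds and Curvature}

\begin{lemma}\label{lem:det}
For every $\lambda_N\ge0$, every solution of \eqref{penalized} satisfies
\[
  \hg\,\op{\hD}\le\lambda_N+\op{Z^TW/N}.
\]
\end{lemma}

\begin{proof}
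Let $a,b$ be unit vectors and $t>0$. Subtracting $tab^T$ from $\hT$ raises its
nuclear norm by at most $t$, so optimality gives
$\LN(\hT)-\LN(\hT-tab^T)\le\lambda_Nt$. Dividing by $t$ and letting $t\to0$ yields
$a^T\nabla\LN(\hT)b\le\lambda_N$. Since $\nabla\LN(\hT)=\hS\hD-Z^TW/N$, this means
\begin{equation}\label{gradient}
  \op{\hS\hD-Z^TW/N}\le\lambda_N .
\end{equation}
Now use $\op{\hS\hD}\ge\hg\op{\hD}$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\Theta^\ast\in\R^{p\times n}$ be arbitrary, and put
\[
  \alpha^2:=2\sigma_w^2\big[(32\sqrt6+1)\beta^2+\gamma_{\max}(\Sigma)\big],
  \qquad \lambda_N:=4\alpha\sqrt{\frac{n+m}N}.
\]
If $N\ge144^2\beta^4(n+m)/\gamma_{\min}^2(\Sigma)$, then with probability at least
$1-e^{-(n+m)}$ every solution of \eqref{penalized} satisfies
\begin{equation}\label{bound}
  \op{\hT-\Theta^\ast}\le\frac{12\alpha}{\gamma_{\min}(\Sigma)}\sqrt{\frac{n+m}N}.
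\end{equation}
\end{theorem}

\begin{proof}
Because $z$ and $w$ are independent, the stacked vector $y:=(z/\beta,\,w/\sigma_w)$
is sub-Gaussian with parameter $1$, and $\E zw^T=0$. Its dimension is
$d=p+n\le2p$, and its matrix $M$ in Lemma~\ref{lem:cov} has the block form
\[
  M=\begin{bmatrix}(\hS-\Sigma)/\beta^2&Z^TW/(N\beta\sigma_w)\\ \ast&\ast\end{bmatrix}.
\]
Take $\epsilon:=48\sqrt{p/N}$. Then $\epsilon\le\gamma/(3\beta^2)\le1$ and
$N\epsilon^2=2304\,p\ge1024\,d$. So with probability at least $1-e^{-p}$ the matrix
$M$, and hence each of its blocks, has operator norm at most $\epsilon$. On this
event
\[
  \hg\ge\gamma-\beta^2\epsilon\ge\tfrac23\gamma,
  \qquad \op{Z^TW/N}\le\beta\sigma_w\epsilon\le\lambda_N ,
\]
where the last step uses $\alpha\ge12\beta\sigma_w$. Lemma~\ref{lem:det} gives
$\op{\hD}\le3\lambda_N/\gamma$, which is \eqref{bound}.
\end{proof}

For low-rank $\Theta^\ast$ this is \cite[Corollary 2]{Li}. For approximately
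low-rank $\Theta^\ast$ it is \cite[Corollary 3]{Li}, with $12$ in place of $24$.

In \cite{Li} those corollaries are deduced from two deterministic theorems about a
curvature condition. We did not need these theorems, but they too follow from
Lemma~\ref{lem:det}.

\begin{definition}[\cite{Wai,Li}]
The loss $\LN$ has \emph{operator-norm curvature} $\K>0$ with \emph{tolerance}
$\tau_N\ge0$ if, for all $\Delta\in\R^{p\times n}$,
\[
  \op{\nabla\LN(\Theta^\ast+\Delta)-\nabla\LN(\Theta^\ast)}
  \ge\K\op{\Delta}-\tau_N\nuc{\Delta}.
\]
\end{definition}

\begin{theorem}\label{thm:curv}
Suppose that this condition holds, that $\lambda_N>0$, and that
$\lambda_N\ge2\op{\nabla\LN(\Theta^\ast)}$.

\emph{(i)} If $\Theta^\ast$ has rank $r$ and $64\tau_Nr<\K$, then
$\op{\hD}\le3\lambda_N/\K$.

\emph{(ii)} Let $q\in[0,1]$, with the convention $0^0=0$. If
$\sum_j\sigma_j(\Theta^\ast)^q\le R_q$ and $128\tau_NR_q\le\K$, then
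$\op{\hD}\le\max\{8\tau_NR_q/\K,\ 3\lambda_N/\K\}$.
\end{theorem}

\begin{proof}
The difference of gradients equals $\hS\Delta$, so the choice $\Delta=ab^T$ gives
$\hg\ge\K-\tau_N$. Also $\nabla\LN(\Theta^\ast)=-Z^TW/N$. If $\tau_N\le\K/2$, then
Lemma~\ref{lem:det} gives $\op{\hD}\le3\lambda_N/\K$, and both claims follow.

Suppose now that $\tau_N>\K/2$. By the triangle inequality, optimality, and
convexity of $\LN$,
\[
  \nuc{\hD}-2\nuc{\Theta^\ast}\le\nuc{\hT}-\nuc{\Theta^\ast}
  \le\frac{\LN(\Theta^\ast)-\LN(\hT)}{\lambda_N}
  \le\frac{\op{\nabla\LN(\Theta^\ast)}}{\lambda_N}\nuc{\hD}.
\]
The last fraction is at most $1/2$, so $\nuc{\hD}\le4\nuc{\Theta^\ast}$. In case
(i) we have $r<1$, so $\Theta^\ast=0$ and $\hD=0$. In case (ii) we have $R_q<1$.
All singular values of $\Theta^\ast$ are then below $1$, so
$\nuc{\Theta^\ast}\le R_q$ and $\op{\hD}\le4R_q\le8\tau_NR_q/\K$.
\end{proof}

Part (i) is \cite[Theorem 3]{Li}. Part (ii) is \cite[Theorem 4]{Li}, with the
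constants $8$ and $3$ in place of $32$ and $6$.

\section{Discussions}\label{sec:disc}

The proofs are short because the measurement map $\Delta\mapsto Z\Delta$ acts on
every column in the same way. If $Z$ nearly annihilates a vector $a$, then this map
nearly annihilates the rank-one matrix $ab^T$. Restricting an isometry or curvature
condition to low rank therefore does not weaken it. In particular, the weak RIP
already forces $N\ge n+m$.

For the same reason, the rate in \eqref{bound} owes nothing to low rank, and the
proof gives the same bound for ordinary least squares. Rank does matter for
Frobenius norm rates and for general linear measurements of a matrix
\cite{RFP,CP,NW}. We make no claim to simplify those results.

\appendix
\section{Other choices of the constant $\beta$}

We have taken $\beta$ to be a sub-Gaussian parameter of $z$, as in the covariance
bound of \cite[Chapter 6]{Wai}. In \cite[Lemma 2]{Li} that bound is quoted with
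$\beta$ described only as a constant for which it holds. Suppose one uses some
other constant $\beta'$ with this property. Its defining tail bound then gives
$\hg\ge3\gamma/4$ with probability at least $1-e^{-p}$ whenever
$N\ge c\max\{1,\beta'^4/\gamma^2\}\,p$, for an absolute constant $c$. (The proof in
\cite{Li} also assumes $N\ge p$.) The next statement shows that \eqref{bound}
remains valid when $\alpha$ is formed with $\beta'$.

\begin{proposition}
Let $\alpha$ be any number with $\alpha\ge\sigma_w\sqrt{2\gamma}$, and let
$\lambda_N=4\alpha\sqrt{p/N}$. Conditionally on any $Z$ with $\hg\ge3\gamma/4$, the
bound \eqref{bound} holds with probability at least $1-e^{-p/2}$.
\end{proposition}

\begin{proof}
The matrix $Z^+:=(Z^TZ)^{-1}Z^T$ has operator norm $(N\hg)^{-1/2}$. Put
$Q:=\sqrt{pN\hg}\,Z^+W/(2\sigma_w)$. Given $Z$, the rows of $W$ are independent and
sub-Gaussian, so for $a,b$ of length at most $2$,
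\[
  \E\big[e^{a^TQb}\mid Z\big]
  \le\exp\Big(\frac{pN\hg}{8}\,\|(Z^+)^Ta\|_2^2\,\|b\|_2^2\Big)\le e^{2p}.
\]
By Lemma~\ref{lem:balls} and Markov's inequality, $\op{Q}\le4p$ except with
conditional probability at most $4^pe^{-2p}\le e^{-p/2}$. When $\op{Q}\le4p$,
inequality \eqref{gradient} gives
\[
  \op{\hD}\le\op{Z^+W}+\frac{\lambda_N}{\hg}
  \le8\sigma_w\sqrt{\frac p{N\hg}}+\frac{\lambda_N}{\hg}
  \le\Big(8\sqrt{\frac23}+\frac{16}3\Big)\frac\alpha\gamma\sqrt{\frac pN}.
\]
The constant in parentheses is less than $12$.
\end{proof}

\end{document}
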